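# The quadratic cost of a true online gradient correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Hasselt, Mahmood and Sutton (2014) derived true online GTD(λ), which reproduces an off-policy forward view exactly with $O(n)$ computation per step for $n$ features. That forward view samples the return forward in time, but it takes its gradient correction from a backward view. We determine the cost of sampling the correction forward as well. The resulting forward view has an exact backward view with an $n\times n$ trace. For $0<\lambda<1$ and any positive constant step sizes, every exact deterministic arithmetic algorithm needs $n^2$ registers and $\Omega(n^2)$ operations per step, on almost every data stream, after $2n$ steps. We then consider approximating the correction at each step, on-policy, with bounded inputs, step size $\alpha\le1$ and $H=1/(1-\gamma\lambda)\ge2$. For a normalized error $\varepsilon\le1/64$, the number of additional trace vectors needed is of order $\min\{n,H\ln(1+\alpha/\varepsilon)\}$, up to word length and an additive constant, even with randomization. Finally, for independent uniformly random unit features, fixed auxiliary predictions and $H$ proportional to $n$, no algorithm with $o(n^2)$ bits asymptotically improves on a single scalar trace.

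## 1 Gradient corrections in forward views

A forward view specifies how a prediction should be updated once later data are known. A backward view obtains the same weights incrementally. Van Seijen and Sutton (2014) showed that, for linear TD(λ), the two can agree exactly at every step. Van Hasselt, Mahmood and Sutton (2014) turned this into a general theorem, and van Hasselt and Sutton (2015) developed the approach further.

Gradient TD updates (Sutton et al., 2009; Maei, 2011) depend on the future in two ways. They contain the λ-return, and they contain a correction proportional to the gradient of that return. The general equivalence theorem allows the return to be revised as data arrive, but requires all other terms to stay fixed. True online GTD(λ) meets this requirement by rewriting the correction with an identity that holds in expectation. As a result, its forward view already contains an eligibility trace. White and White (2016) use the same device for true online HTD(λ). Elelimy et al. (2025) do sample the correction forward, but their equivalence to a backward view assumes that the weights stay fixed during an episode.

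This leaves open whether an $O(n)$ algorithm can be exactly equivalent, online, to the forward view in which both terms are sampled forward. We show that no arithmetic algorithm can, and we give matching upper and lower bounds for exact and for approximate computation. To our knowledge, no lower bound for this forward view was known.

Quadratic memory is known to be necessary for streaming least squares (Dagan, Kur & Shamir, 2019). That does not settle our question, because the forward view only takes stochastic gradient steps, and without the correction it needs $O(n)$ memory. The closest technical work is on matrix sketching (Ghashami, Liberty, Phillips & Woodruff, 2016). We point out the borrowed ideas where they are used.

## 2 Problem setting

The learner observes feature vectors $\phi_t\in\mathbb R^n$, importance-sampling ratios $\rho_t>0$ and rewards $R_{t+1}$. On-policy, $\rho_t=1$. If an episode ends at time $T$, then $\phi_T=0$. The parameters $\alpha,\beta>0$, $\gamma\in(0,1]$ and $\lambda\in(0,1)$ are constant. We write

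$$c\doteq\gamma\lambda,\qquad H\doteq\frac1{1-c},\qquad F_t\doteq I-\alpha\rho_t\phi_t\phi_t^\top,\qquad P_{t,k}\doteq F_t\cdots F_{k+1},$$

with $P_{t,t}=I$. The $F_t$ are called fading matrices. The initial weights $\theta_0$ and $w_0$ are zero, as are all quantities with a negative time index. Unmarked norms are Euclidean or operator norms.

The following definitions are those of van Hasselt et al. (2014). The TD error is $\delta_t=R_{t+1}+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t$. The auxiliary prediction is $h_t\doteq\phi_t^\top w_t$, where

$$e^w_t=c\rho_{t-1}(I-\beta\phi_t\phi_t^\top)e^w_{t-1}+\beta\phi_t,\qquad w_{t+1}=w_t+\rho_t\delta_te^w_t-\beta h_t\phi_t. \tag{1}$$

The interim returns for data horizon $t$ are $G_{t,t}=\rho_t\phi_t^\top\theta_{t-1}$ and

$$G_{k,t}=\rho_k\big(R_{k+1}+\gamma(1-\lambda\rho_{k+1})\phi_{k+1}^\top\theta_k+cG_{k+1,t}\big),\qquad k<t.$$

A forward view with corrections $x_k^t$ is defined by $\theta_0^t=\theta_0$ and

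$$\theta_{k+1}^t=F_k\theta_k^t+\alpha G_{k,t}\phi_k+x_k^t,\qquad \theta_t\doteq\theta_t^t. \tag{2}$$

We use one result from that paper: its Theorem 1, with the substitutions made in its Theorem 4. If $x_k^t=x_k$ does not depend on $t$, then

$$\begin{aligned}
e_t&=c\rho_tF_te_{t-1}+\alpha\rho_t\phi_t,\\
\theta_{t+1}&=\theta_t+\delta_te_t+(e_t-\alpha\rho_t\phi_t)\,\phi_t^\top(\theta_t-\theta_{t-1})+x_t.
\end{aligned} \tag{3}$$

True online GTD(λ) is the case $x_k=-\alpha\gamma(1-\lambda)(w_k^\top e_k^\nabla)\phi_{k+1}$, with the accumulating trace $e^\nabla_k=\rho_k(ce^\nabla_{k-1}+\phi_k)$.

## 3 A fully sampled forward view

The correction in the gradient of the mean-squared projected Bellman error has the form $\mathbb E[g_k\phi_k^\top]w$, where $g_k$ is the gradient of the off-policy λ-return. Sampling it directly gives

$$x_k^t=-\alpha h_kg_{k,t},\qquad g_{k,t}=\rho_k\big(\gamma(1-\lambda)\phi_{k+1}+cg_{k+1,t}\big),\qquad g_{t,t}=\kappa\phi_t. \tag{4}$$

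With $\kappa=1$ we differentiate the bootstrap at the data horizon, and with $\kappa=0$ we omit it. Both choices are allowed throughout, and we write $\nu\doteq\gamma(1-\lambda+\kappa\lambda)>0$. We call (2) with (4) the *fully sampled forward view*. On-policy, it is a linear, interim version of the forward-view TDC(λ) of Elelimy et al. (2025).

One might hope that some other forward-looking sample is easier to implement. For complete on-policy episodes, there is no other.

**Theorem 1** (Uniqueness of the forward correction)**.** *Let a fixed rule assign a matrix $X_k$ to the remainder $(\phi_k,R_{k+1},\dots,\phi_{T-1},R_T)$ of an episode. Suppose that*

$$\mathbb E\sum_{k<T}X_k=\mathbb E\sum_{k<T}g_{k,T}\phi_k^\top$$

*in every finite on-policy episodic problem. Then $X_k=g_{k,T}\phi_k^\top$.*

*Proof.* Any finite sequence of features and rewards is the only episode of some deterministic chain. The two sums therefore agree on every sequence. Subtract the identity for the sequence starting at $k+1$ from the identity for the sequence starting at $k$. □

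## 4 Backward view: a matrix trace

The correction (4) depends on the horizon, so (3) does not apply directly. An exact backward view nevertheless exists.

**Theorem 2** (Matrix trace)**.** *The weights of the fully sampled forward view satisfy* (3) *with*

$$x_t=-\alpha\kappa h_t\phi_t-\alpha M_t(\nu\rho_t\phi_{t+1}-\kappa\phi_t),\qquad M_t=c\rho_{t-1}F_tM_{t-1}+h_tI. \tag{5}$$

*They can therefore be computed with $n^2+O(n)$ registers and $O(n^2)$ operations per step.*

*Proof.* The corrections contribute $\xi_t=\sum_{k<t}P_{t-1,k}x_k^t$ to $\theta_t^t$. The horizon-independent corrections $x_t\doteq\xi_{t+1}-F_t\xi_t$ make the same contribution for every $t$. By induction they give the same weights $\theta_t$, so (3) holds with

$$x_t=x_t^{t+1}+\sum_{k<t}P_{t,k}(x_k^{t+1}-x_k^t).$$

Let $d_t\doteq g_{t,t+1}-g_{t,t}=\nu\rho_t\phi_{t+1}-\kappa\phi_t$. By (4), $g_{k,t+1}-g_{k,t}=\big(\prod_{j=k}^{t-1}c\rho_j\big)d_t$. Hence $x_t=-\alpha\kappa h_t\phi_t-\alpha M_td_t$, where

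$$M_t=\sum_{k\le t}h_k\Big(\prod_{j=k}^{t-1}c\rho_j\Big)P_{t,k}. \tag{6}$$

This sum obeys the recursion in (5). Multiplication by $F_t$ is a rank-one update, which can be done in place. □

For $\kappa=0$, this is true online GTD(λ) with the scalar $w_t^\top e_t^\nabla$ replaced by the matrix $\rho_tM_t$.

The reason for the matrix is as follows. Revising a return changes update $k$ along $\phi_k$. This direction is known at time $k$, so the later fading matrices can be applied to it as they arrive. Revising a gradient changes update $k$ along $\phi_{t+1}$, which is revealed only after those fading matrices have passed.

## 5 The cost of exact equivalence

An *arithmetic algorithm* works on registers that hold real numbers. An instruction loads a constant, copies a register, applies $+,-,\times$ or $\div$ to two registers, or branches on the sign of a register. The choice of instruction and operands may depend arbitrarily on the parameters, the ratios, the time and all earlier branch outcomes. Each step takes finitely many instructions. Past observations are available only through registers, and the weights are reported in $n$ fixed output registers.

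Fix any positive ratios $\rho_k$. The history at time $t\ge1$ is $z=(\phi_0,\dots,\phi_t,R_1,\dots,R_t)$, and "almost every" refers to Lebesgue measure. Define

$$D_t\doteq\begin{cases}\tfrac12n\min\{t-1,n\}&\text{if }t\le2n,\\ n^2&\text{if }t>2n.\end{cases}$$

We first count the degrees of freedom of $M_t$, taking into account that the $h_k$ are produced by the learner itself.

**Lemma** (Rank of the matrix trace)**.** *The Jacobian of $z\mapsto M_t$ has rank at least $D_t$ for almost every $z$.*

*Proof.* The map is polynomial, and so are the minors of its Jacobian. It suffices to find one point with the stated rank.

By (1), $h_{k+1}$ equals $\rho_k(\phi_{k+1}^\top e_k^w)R_{k+1}$ plus a function of the features and the earlier rewards. The coefficient $\phi_{k+1}^\top e^w_k$ is a polynomial in the features alone. It is not the zero polynomial, since it equals $\beta\|\phi_k\|^2$ when $\phi_{k+1}=\phi_k$ and all earlier features vanish. On a dense open set of features we can thus solve successively for rewards, smooth in the features, that give $h_1=1$ and $h_2=\dots=h_t=0$.

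Since $h_0=0$, (6) then makes $M_t$ a fixed positive multiple of $F_t\cdots F_2$. By the chain rule, the maximal rank is at least the generic rank of

$$(\phi_2,\dots,\phi_t)\mapsto F_t\cdots F_2.$$

The generic rank of a polynomial map is the dimension of its image, which we now bound.

For mutually orthogonal features the product is $I-\sum_k\alpha\rho_k\phi_k\phi_k^\top$. The image therefore contains $I-C$ for every positive semidefinite $C$ of rank $m=\min\{t-1,n\}$. These matrices form a manifold of dimension $mn-m(m-1)/2\ge mn/2$.

If $t>2n$, use two blocks of $n$ orthogonal features and set the others to zero. The image then contains $AB$ for all symmetric $A,B\prec I$. Take $B=I/2$, and take $A$ diagonal with distinct entries $a_i\in(0,1)$. The derivative of $(A,B)\mapsto AB$ sends symmetric $(X,Y)$ to $X/2+AY$. Its entries at $(i,j)$ and $(j,i)$ are

$$X_{ij}/2+a_iY_{ij}\qquad\text{and}\qquad X_{ij}/2+a_jY_{ij}.$$

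For $i\ne j$ these can be chosen independently, and the diagonal is also free. The derivative is onto, so the image has dimension $n^2$. □

**Theorem 3** (Exact equivalence is quadratic)**.** *Consider the fully sampled forward view on streams with $\|\phi_k\|\le1$ and $|R_k|\le1$, and let $t\ge1$.*

*(a) Suppose an arithmetic algorithm reports the exact weights at every step. Then, on almost every stream, it carries at least $D_t$ registers from time $t$ to time $t+1$, and it executes at least $(D_t-n)/2$ instructions between receiving $(R_{t+1},\phi_{t+1})$ and reporting $\theta_{t+1}$.*

*(b) Suppose it only has to report the exact weights at the end of an episode. Then, for almost every history, it still carries at least $D_t-n$ registers.*

*Proof.* Let $y=(R_{t+1},\phi_{t+1})$. There are countably many finite execution paths. Along each path, every register holds a rational function of $(z,y)$. Discard the zero sets of all nonzero numerators and denominators that occur, and discard the histories excluded by the lemma. This removes a null set. Around each remaining point $(z_0,y_0)$ there is an open set $U\times V$ on which the path is constant.

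(a) Let $s(z)$ list the contents, at time $t$, of the output registers and of every register whose old content is read during the next step. On $U\times V$ we have $\theta_{t+1}=\Psi(s(z),y)$, where $\Psi$ is a fixed composition of arithmetic operations and is smooth near $(s(z_0),y_0)$. By Theorem 2,

$$\frac{\partial\theta_{t+1}}{\partial R_{t+1}}=e_t,\qquad\frac{\partial\theta_{t+1}}{\partial\phi_{t+1}}=\gamma e_t\theta_t^\top-\alpha\nu\rho_tM_t.$$

Differentiating $\Psi$ at $y_0$ expresses both right-hand sides as smooth functions of $s(z)$. Since $\theta_t$ is part of $s(z)$, the matrix $M_t$ is a smooth function of $s(z)$ near $z_0$. By the lemma and the chain rule, $s(z)$ has at least $D_t$ entries. All but $n$ of them are read, and an instruction reads at most two.

(b) Follow $y$ by a terminal transition with zero reward, and include this transition in the execution paths above. Let $s(z)$ now list all registers carried at time $t$. Because $G_{t+1,t+2}=0$ and $g_{t+1,t+2}=0$, unrolling (2) gives

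$$\theta_{t+2}=F_{t+1}\Big[b(z)+e_t\big(R_{t+1}+\gamma(1-\lambda\rho_{t+1})\theta_t^\top\phi_{t+1}\big)-\alpha\gamma(1-\lambda)\rho_tM_t\phi_{t+1}\Big],$$

where $b(z)$ does not depend on $y$. This is a polynomial in $y$ of degree at most three. Its coefficients are fixed linear combinations of its values at finitely many points of $V$, so they are smooth functions of $s(z)$. As $F_{t+1}-I$ is quadratic in $y$, the linear coefficients are

$$e_t\qquad\text{and}\qquad\gamma(1-\lambda\rho_{t+1})e_t\theta_t^\top-\alpha\gamma(1-\lambda)\rho_tM_t.$$

Thus $M_t$ is a smooth function of $(s(z),\theta_t)$, and $s(z)$ has at least $D_t-n$ entries. □

For $t>2n$, the optimal memory therefore lies between $n^2$ and $n^2+O(n)$. The time bound holds at all steps simultaneously on almost every stream, so amortization does not help. Before time $n$, it shows that recomputing the forward view from scratch, at cost $O(nt)$, is already optimal up to a constant factor.

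## 6 The cost of approximate equivalence

A lower bound on exact computation leaves open that a cheap approximation exists. We now determine how the cost depends on the accuracy.

In this section and the next, $\rho_t=1$, $\alpha\le1$, $\|\phi_t\|\le1$ and $|h_t|\le1$. Then $\|F_t\|\le1$ and $\|M_t\|\le H$. Multiplication by $M_t$ is the only expensive part of the backward view, so we isolate it. A *correction estimator* reads the stream $(\phi_t,h_t)$ and, on receiving $\phi_{t+1}$, outputs an estimate $y_t$ of $M_t\phi_{t+1}$. The estimate is *$\varepsilon$-accurate* if $\|y_t-M_t\phi_{t+1}\|\le\varepsilon H$. Define

$$r_*\doteq\min\{n,\;H\ln(1+\alpha/\varepsilon)\}.$$

For the upper bound we shrink singular values, as in Frequent Directions (Ghashami et al., 2016) and its asymmetric and discounted variants (Mroueh, Marcheret & Goel, 2017; Feinberg et al., 2023). Our sketch is also multiplied by a fading matrix at each step. A family of potentials, one for each tail of the spectrum, gives the logarithm in $r_*$.

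**Theorem 4** (Sufficient number of traces)**.** *For every $\varepsilon>0$, a deterministic algorithm maintains a representation of a matrix $\hat M_t$ with $\|\hat M_t-M_t\|\le\varepsilon H$ for all $t$, using $O(n(1+r_*))$ real numbers.*

*Proof.* Keep the scalar trace $m_t=cm_{t-1}+h_t$, which satisfies $|m_t|\le H$. The difference $N_t\doteq m_tI-M_t$ obeys

$$N_t=cF_tN_{t-1}+c\alpha m_{t-1}\phi_t\phi_t^\top.$$

Let $r=L+\ell$, for integers $L,\ell\ge0$ chosen below. We store an approximation $\hat N_t$ as a sum of outer products, and set $\hat M_t=m_tI-\hat N_t$. At each step we form

$$\tilde N_t=cF_t\hat N_{t-1}+c\alpha m_{t-1}\phi_t\phi_t^\top,$$

which adds one term. If there are now $2r+1$ terms, let $s_t$ be the $(r+1)$th largest singular value of $\tilde N_t$, and obtain $\hat N_t$ by replacing each singular value $\sigma$ with $\max\{\sigma-s_t,0\}$. This leaves at most $r$ terms. Otherwise, let $s_t=0$ and $\hat N_t=\tilde N_t$. Since $\|F_t\|\le1$,

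$$\|N_t-\hat N_t\|\le\eta_t,\qquad\text{where }\eta_t\doteq c\eta_{t-1}+s_t.$$

Let $\tau_i(A)$ be the sum of all but the $i$ largest singular values of $A$. Equivalently, it is the nuclear-norm distance from $A$ to the matrices of rank at most $i$. The added term has rank at most one and nuclear norm at most $\alpha H$, so

$$\tau_0(\tilde N_t)\le c\,\tau_0(\hat N_{t-1})+\alpha H,\qquad\tau_i(\tilde N_t)\le c\,\tau_{i-1}(\hat N_{t-1})\quad(i\ge1).$$

For $i\le L$, shrinking lowers $\tau_i$ by at least $(r+1-i)s_t\ge(\ell+1)s_t$. The potentials $\Phi_{i,t}\doteq\tau_i(\hat N_t)+(\ell+1)\eta_t$ therefore satisfy

$$\Phi_{0,t}\le c\,\Phi_{0,t-1}+\alpha H,\qquad\Phi_{i,t}\le c\,\Phi_{i-1,t-1}\quad(1\le i\le L).$$

It follows that $\Phi_{0,t}\le\alpha H^2$ and $(\ell+1)\eta_t\le\Phi_{L,t}\le c^L\alpha H^2$.

If $\alpha\le\varepsilon$, take $L=0$ and $\ell=\lfloor\alpha H/\varepsilon\rfloor$. Otherwise, take $L=\lceil H\ln(\alpha/\varepsilon)\rceil$ and $\ell=\lfloor H\rfloor$, and use $c\le e^{-1/H}$. In both cases $\eta_t\le\varepsilon H$ and $r\le4H\ln(1+\alpha/\varepsilon)$. If $r\ge n$, store $M_t$ itself instead. □

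A decomposition of the factored matrix is needed at most once every $r+1$ steps. At its usual cost of $O(nr^2)$, the amortized time per step is also $O(n(1+r_*))$.

For the lower bound, an estimator may use unlimited computation and randomness, but it carries only $S$ bits between steps. As in the lower bound of Ghashami et al. (2016), we hide a subspace in the stream. Here each direction must be repeated often enough to leave a mark on the fading matrices, and all directions must be presented before the trace decays.

**Theorem 5** (Necessary number of traces)**.** *Let $c\ge1/2$ and $0<\varepsilon\le1/64$. Suppose that, for every stream and every $t$, a correction estimator is $\varepsilon$-accurate with probability at least $2/3$. Then*

$$S\ge\frac n{20}\Big\lfloor\frac{r_*}{256}\Big\rfloor.$$

*If $\beta\le1$, the same bound holds for any learner that reads features and rewards and, whenever $|h_0|,\dots,|h_t|\le1$, estimates the weights $\theta_{t+1}$ of the fully sampled forward view to within $\alpha\nu\varepsilon H/2$ with probability at least $5/6$.*

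*Proof.* Let $r=\lfloor r_*/256\rfloor$. We may assume $r\ge1$, so that $n\ge256$.

On the unit sphere in dimension $d$, the points within distance one of a given point have measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2). Every subspace of dimension at least $n/2$ therefore contains $K=\lceil e^{n/16}\rceil$ unit vectors at pairwise distance at least one. Fix such a set for each such subspace.

Fix orthonormal vectors $a_0,\dots,a_r$. For $j=1,\dots,r$, draw $u_j$ uniformly from the set belonging to the orthogonal complement of $a_0,\dots,a_r,u_1,\dots,u_{j-1}$. This complement has dimension at least $n-2r\ge n/2$. The vectors $\psi_j=(a_j+u_j)/\sqrt2$ are orthonormal.

Let $J=\lceil H\rceil$ and $q=\lceil64\varepsilon/\alpha\rceil$. The stream begins with $\phi_0=\dots=\phi_J=a_0$, with $h_0=0$ and $h_1=\dots=h_J=1$. It then presents each $\psi_j$ for $q$ steps, with $h=0$. At time $t=J+qr$, equation (6) gives, for $j\ge1$,

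$$M_ta_j=m\Big(a_j-\frac p2(a_j+u_j)\Big), \tag{7}$$

where $p=1-(1-\alpha)^q$ and $m=c^{qr}H(1-c^J)\ge c^{qr}H/2$.

We claim that $c^{qr}p>8\varepsilon$. Note that $c\ge e^{-2/H}$, because $c\ge1/2$.

- If $x\doteq\alpha/\varepsilon\ge64$, then $q=1$ and $c^rp\ge\varepsilon x(1+x)^{-1/128}>8\varepsilon$.
- Otherwise, $q\le128\varepsilon/\alpha$ and $r\le H\alpha/(256\varepsilon)$, so $c^{qr}\ge1/e$. Also $p\ge\min\{\alpha q,1\}/2\ge32\varepsilon$, and the claim follows.

Given $u_1,\dots,u_{j-1}$, the $K$ possible values of (7) are thus separated by at least $mp/2>2\varepsilon H$. Let $Z$ be the memory at time $t$, and let $\Omega$ be the random seed. Continuing from $Z$ with $\phi_{t+1}=a_j$ identifies $u_j$ with probability at least $2/3$. The chain rule for mutual information and Fano's inequality give

$$S\ge\sum_{j=1}^rI(u_j;Z\mid\Omega,u_1,\dots,u_{j-1})\ge r\Big(\frac23\log_2K-1\Big)\ge\frac{rn}{20}.$$

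For the second statement, we produce the same $h_k$ through rewards. For $k<J$ we have $a_0^\top e_k^w\ge\beta$, so $R_{k+1}$ can be chosen to give $h_{k+1}=1$. For $J\le k<t$, choose $R_{k+1}$ to make $\delta_k=0$ in the exact forward view. Then $w_k$ remains a multiple of $a_0$, and $h_k=0$ for $J<k\le t$.

Any two draws of $(u_1,\dots,u_r)$ are related by an orthogonal map that fixes all the $a_j$, and the updates commute with orthogonal maps. Hence neither these rewards nor the numbers $\theta_t^\top a_j$ depend on the draw. Now consider the two continuations

$$(R_{t+1},\phi_{t+1})=(-\gamma\theta_t^\top a_j,\;a_j)\qquad\text{and}\qquad(R_{t+1},\phi_{t+1})=(0,0).$$

They have the same $\delta_t$, so by Theorem 2 their weights differ by $-\alpha\nu M_ta_j$. Running both from $Z$ yields an $\varepsilon$-accurate estimate of (7) with probability at least $2/3$, and the same argument applies. □

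Theorems 4 and 5 agree up to a constant factor, the word length, and $O(1)$ vectors. When $\alpha H=O(\varepsilon)$, a constant number of traces suffices. As $\varepsilon$ decreases, the number grows like $\alpha H/\varepsilon$ until $\varepsilon$ reaches $\alpha$. It then grows like $H\ln(\alpha/\varepsilon)$, up to the cap of $n$. For $\alpha=1$ and $H\ge n$, even $\varepsilon=1/64$ requires $\Omega(n^2)$ bits.

## 7 Random features

The streams in Theorem 5 were designed to be hard. The obstruction is also present for random features, and there we can identify the best asymptotic error available with subquadratic memory. Let $f=1-\alpha/n$, and define a scalar trace that accounts for the average amount of fading:

$$\mu_t=cf\mu_{t-1}+h_t.$$

**Theorem 6** (Optimality of a scalar trace)**.** *Let the $\phi_t$ be independent and uniform on the unit sphere, and let $(h_t)$ be a fixed sequence in $[-1,1]$. Every randomized correction estimator with $S$ bits satisfies*

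$$\mathbb E\|y_t-M_t\phi_{t+1}\|^2\;\ge\;\mathbb E\|\mu_t\phi_{t+1}-M_t\phi_{t+1}\|^2-\Big(23\alpha+\frac{3\alpha^2H}n\Big)\frac{H^2S}{n^2}. \tag{8}$$

*In particular, let $h_t=1$ and $H=\zeta n$, with $\alpha$ and $\zeta>0$ fixed. If $n\to\infty$, $t/n\to\infty$ and $S=o(n^2)$, then*

$$\liminf\frac{\mathbb E\|y_t-M_t\phi_{t+1}\|^2}{\mathbb E\|M_t\phi_{t+1}\|^2}\;\ge\;\frac{\alpha^2\zeta}{2(1+\alpha\zeta)},$$

*and $y_t=\mu_t\phi_{t+1}$ attains this value.*

The proof bounds how far $S$ bits can move a conditional mean. The exponential-moment argument is of the kind used by Russo and Zou (2016).

*Proof.* By conditioning on the seed, we may assume that the estimator is deterministic. Let $Z$ be its memory before it sees $\phi_{t+1}$. Put $\Delta_t=M_t-\mu_tI$ and $B_z=\mathbb E[\Delta_t\mid Z=z]$, so that $\|B_z\|\le2H$. Since $\phi_{t+1}$ is independent of $(Z,M_t)$, the best output is $(\mu_tI+B_Z)\phi_{t+1}$. Its mean squared error is

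$$\tfrac1n\mathbb E\|\Delta_t\|_F^2-\tfrac1n\mathbb E\|B_Z\|_F^2. \tag{9}$$

The first term is the error of the scalar trace. It remains to bound the second.

We have $\Delta_0=0$ and

$$\Delta_t=cF_t\Delta_{t-1}+c\mu_{t-1}(F_t-fI). \tag{10}$$

Unrolling this gives

$$\Delta_t=-\alpha\sum_{k=1}^tc^{t-k+1}\mu_{k-1}P_{t,k}\Big(\phi_k\phi_k^\top-\frac In\Big).$$

Fix $B$ with $\|B\|\le2H$. The Frobenius inner product is $\langle B,\Delta_t\rangle=\sum_k\phi_k^\top A_k\phi_k$, where $A_k$ is the traceless symmetric part of $-\alpha c^{t-k+1}\mu_{k-1}B^\top P_{t,k}$. The matrix $A_k$ depends only on $\phi_{k+1},\dots,\phi_t$, and

$$\|A_k\|_F\le\alpha Hc^{t-k+1}\|B\|_F,\qquad\|A_k\|\le4\alpha H^2.$$

Let $A$ be symmetric and traceless, with eigenvalues $l_i$, and let $\xi$ be a standard Gaussian vector. The length of $\xi$ is independent of its direction, and $\mathbb E\|\xi\|^2=n$. For $\omega>0$ with $\omega\|A\|\le n/4$, Jensen's inequality gives

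$$\mathbb Ee^{\omega\phi^\top A\phi}\le\mathbb Ee^{\omega\xi^\top A\xi/n}=\prod_i\Big(1-\frac{2\omega l_i}n\Big)^{-1/2}\le e^{2\omega^2\|A\|_F^2/n^2}.$$

The last step uses $-\frac12\ln(1-2x)\le x+2x^2$ for $|x|\le1/4$.

Choose $1/\omega=16\alpha H^2/n+2\alpha^2H^3/n^2$. Integrate out $\phi_1$, then $\phi_2$, and so on. Since $\sum_{j\ge1}c^{2j}\le H/2$,

$$\mathbb Ee^{\omega\langle B,\Delta_t\rangle}\le e^{\omega^2\alpha^2H^3\|B\|_F^2/n^2}\le e^{\omega\|B\|_F^2/2}.$$

Now $\mathbb E\langle B_Z,\Delta_t\rangle=\mathbb E\|B_Z\|_F^2$. Applying Jensen's inequality and summing over the memory states, we obtain

$$e^{\omega\mathbb E\|B_Z\|_F^2/2}\le\mathbb Ee^{\omega(\langle B_Z,\Delta_t\rangle-\|B_Z\|_F^2/2)}\le\sum_z\mathbb Ee^{\omega(\langle B_z,\Delta_t\rangle-\|B_z\|_F^2/2)}\le2^S.$$

Thus $\mathbb E\|B_Z\|_F^2\le2S\ln2/\omega$. Substituting into (9) proves (8).

For the limit, note that $\mathbb EF_t=fI$ and $\mathbb EF_t^2=f_2I$, where $f_2=1-(2\alpha-\alpha^2)/n$. The matrix $\Delta_{t-1}$ has mean zero and is independent of $F_t$. By (10), $v_t\doteq\mathbb E\|\Delta_t\|_F^2/n$ therefore satisfies

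$$v_t=c^2f_2v_{t-1}+c^2\mu_{t-1}^2\,\frac{\alpha^2(n-1)}{n^2}.$$

The recursions for $\mu_t$ and $v_t$ both contract by a factor of at most $e^{-1/H}$ per step. In the stated limit they approach their fixed points, so

$$\frac{\mu_t}H\to\frac1{1+\alpha\zeta},\qquad\frac{v_t}{\mu_t^2}\to\frac{\alpha^2\zeta}{2+(2\alpha-\alpha^2)\zeta}.$$

Finally, $\mathbb E\|M_t\phi_{t+1}\|^2=\mu_t^2+v_t=\Theta(H^2)$, while the last term of (8) is $o(H^2)$. The ratio $v_t/(\mu_t^2+v_t)$ tends to the stated value. □

For $\alpha=1$ and $H=n$, a single number captures three quarters of the mean square of $M_t\phi_{t+1}$. Recovering any fixed fraction of the remaining quarter takes $\Omega(n^2)$ bits.

## 8 Discussion

The equivalence theorem of van Hasselt et al. (2014) assumes that its additive term does not depend on the data horizon. Theorem 3 shows that this assumption cannot be dropped at linear cost, even for the correction in that paper's own objective. Some departure from the fully sampled forward view was therefore necessary to obtain an $O(n)$ algorithm. By Theorem 1, a different unbiased matrix sample that looks only forward would not have avoided this.

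The cost comes from combining fading with revisions in unknown directions. Fading with scalar revisions needs only a dutch trace. Without fading, $M_t$ is a multiple of the identity, and on-policy it reduces to the scalar trace of Elelimy et al. (2025).

Our results concern the cost of following a forward view. They do not show that the fully sampled view predicts better than true online GTD(λ). Theorem 4 controls the error in each correction, and how these errors accumulate in the weights depends on the stability of the learning process. Theorem 6 holds the auxiliary predictions fixed, whereas Theorem 3 and the second part of Theorem 5 include their learning. We leave open the approximate cost under unbounded importance-sampling ratios, where the fading matrices need not be contractions.
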